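# The Proximal Mapping of the N:M Sparsity Regularizer Is Computable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum of all products of $N+1$ out of $M$ weight magnitudes vanishes exactly on $N{:}M$ sparse vectors, and it is used as a regularizer for pruning neural networks. We settle two questions of Kübler et al. (2025) about its nonconvex proximal mapping. First, for all $N$ and $M$, the proximal problem can be solved globally to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Earlier arguments require $N\le 2$. The algorithm rests on a hidden convexity: once its support and smallest nonzero entry are fixed, a local minimizer solves a convex program that does not involve the regularization parameter. Second, for $N=2$, gradient descent started at zero converges to the dense local minimizer whenever one exists, and it never leaves the region where the objective is convex.

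## 1. Introduction

A weight matrix is *$N{:}M$ sparse* if each block of $M$ consecutive entries has at most $N$ nonzeros. Accelerators can exploit such patterns, which makes them a standard target for model compression (Mishra et al., 2021; Zhou et al., 2021). The hard part is to decide which weights to keep.

Kübler et al. (2025) proposed to make this decision gradually. They run the proximal gradient method with the block regularizer

$$r_{N:M}(w)=\sum_{I\subseteq[M],\ |I|=N+1}\ \prod_{i\in I}|w_i| ,$$

whose zero set is the set of $N$-sparse vectors. Every iteration requires the proximal mapping of $r_{N:M}$, which is a nonsmooth and nonconvex problem.

They solved this problem for the 2:4 pattern. There the Hessian is affine in $w$, so the region where it is positive semidefinite is convex, and one can minimize over that region. They left $N\ge3$ open (their Section 3.4). The obstacle is real: for $N\ge 3$ the region contains all nonnegative coordinate axes but not the whole orthant, so it is not convex.

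A question also remained for the 2:4 pattern. To handle millions of blocks, they replace constrained minimization by gradient descent from zero, whose correctness is their Conjecture 9.

We therefore ask: *is the proximal mapping tractable for every pattern, and is the solver used in practice correct?* Both answers are positive.

**Algorithm.** We solve the proximal problem to accuracy $\varepsilon$ using $O((M-N)\log(M/\varepsilon))$ convex programs in fewer than $M$ variables (Theorem 1). The running time is polynomial in the bit model, with both $N$ and $M$ part of the input.

**Landscape.** If the input has distinct magnitudes, each support carries at most one local minimizer (Theorem 2). For a given support of size above $N$, the local minimizers for all regularization parameters lie on one curve. The parameter is unimodal along this curve.

**Gradient descent.** We prove the conjecture for every pattern $2{:}M$ and every step size up to $1/M$ (Theorem 3). The target point must be assumed stationary, and we show that this assumption cannot be dropped.

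## 2. Problem Setup

Let $1\le N<M$, and let $e_k$ be the $k$-th elementary symmetric polynomial, so that $r_{N:M}(w)=e_{N+1}(|w|)$. For $\lambda>0$, the proximal mapping at $z\in\mathbb R^M$ is the set of minimizers of

$$f_z(w)=\tfrac12\|w-z\|_2^2+\lambda\, e_{N+1}(|w|). \tag{1}$$

This set is nonempty because $f_z$ is continuous and coercive. Minimizers can be irrational and can jump as $z$ varies, so we measure accuracy by the objective value.

**Theorem 1 (Prox computation).** *Given $N<M$, $z\in\mathbb Q^M$, and rationals $\lambda>0$ and $\varepsilon\in(0,1)$, Algorithm 1 returns $\hat w\in\mathbb Q^M$ with*

$$f_z(\hat w)\le\min_w f_z(w)+\varepsilon\|z\|_\infty^2 .$$

*It is deterministic and runs in time polynomial in $M$, the bit length of the input, and $\log(1/\varepsilon)$.*

Applying the same signed permutation to $w$ and $z$ leaves (1) unchanged. It is thus enough to study nonnegative sorted inputs, which we denote by $y$.

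**Lemma 1 (Signs and order).** *If $y\ge0$, every minimizer $w$ of $f_y$ satisfies $0\le w\le y$. Moreover, $y_i>y_j$ implies $w_i\ge w_j$.*

*Proof.* If $w_i\notin[0,y_i]$, clipping it to this interval lowers the quadratic term and does not raise the regularizer. If $y_i>y_j$ and $w_i<w_j$, swapping $w_i$ and $w_j$ does the same. ∎

On nonnegative vectors the objective is a polynomial. In any dimension, write

$$R=e_{N+1},\qquad F(w)=w+\lambda\nabla R(w),\qquad A(w)=I+\lambda\nabla^2R(w).$$

The gradient of the objective is $F(w)-y$ and its Hessian is $A(w)$. Since $R$ is symmetric and affine in each variable,

$$A_{ii}=1,\qquad F_i(w)-F_j(w)=(w_i-w_j)(1-A_{ij})\quad (i\ne j). \tag{2}$$

In particular, $A\succeq0$ implies $A_{ij}\le1$, and $A\succ0$ implies $A_{ij}<1$ for $i\neq j$.

We also need the following classical fact (Gårding, 1959).

**Lemma 2 (Real roots).** *Let $1\le k\le n$, $w\in\mathbb R^n_{>0}$ and $d\in\mathbb R^n$. There are real $r_1,\dots,r_k$ with $e_k(w+\tau d)=e_k(w)\prod_j(1+r_j\tau)$. Consequently $\log e_k$ is concave on $\mathbb R^n_{>0}$.*

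*Proof.* Suppose that $x_1,\dots,x_n$ have positive imaginary parts. By the Gauss–Lucas theorem, the $(n-k)$-th derivative of $\prod_i(X+x_i)$ does not vanish at $X=0$. Hence $e_k(x)\ne0$. It follows that the real polynomial $\omega\mapsto e_k(\omega w+d)$ has only real roots, and homogeneity gives the factorization. Taking logarithms near $\tau=0$ gives concavity. ∎

## 3. Computing the Proximal Mapping

We first fix a support size $s\ge N+1$ and work in $\mathbb R^s$, with $y_1>\dots>y_s>0$. The algorithm will remove ties by a small perturbation.

**Lemma 3 (Optimality conditions).** *If $w\in\mathbb R^s_{>0}$ is a local minimizer of $f_y$, then $F(w)=y$, $A(w)\succeq0$, $w_1>\dots>w_s$, and $w_s<y_s$.*

*Proof.* The first two claims are the usual necessary conditions. For $i<j$, identity (2) gives $(w_i-w_j)(1-A_{ij})=y_i-y_j>0$, and $A_{ij}\le1$. Finally, $y_s-w_s=\lambda e_N(w_1,\dots,w_{s-1})>0$. ∎

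We single out the smallest entry and write

$$w=(u,t),\qquad v=u-t\mathbf 1\in\mathbb R^{s-1},\qquad B(u)=e_N(u)=\partial_sR(w).$$

Let $\mu$ stand for the shrinkage $\lambda B(u)$ of that entry. For $t>0$ and $\mu>0$ with $t+\mu<y_{s-1}$, put $g_i=y_i-t-\mu>0$ and consider

$$\min_{v>0}\ \Phi_{t,\mu}(v)=\sum_{i<s}\big(v_i-g_i\log v_i\big)-\mu\log B(v+t\mathbf 1). \tag{3}$$

By Lemma 2, the Hessian of $\Phi_{t,\mu}$ is positive definite. The function tends to $+\infty$ at infinity and at the boundary of the orthant. It therefore has a unique minimizer $v(t,\mu)$, which is real analytic in $(t,\mu)$ by the implicit function theorem. Define

$$u(t,\mu)=v(t,\mu)+t\mathbf 1,\qquad L(t,\mu)=\frac{\mu}{B(u(t,\mu))}.$$

**Lemma 4 (Hidden convexity).** *Let $(t,\mu)$ be as above, let $u>t\mathbf 1$, and let $\lambda>0$. Then*

$$F_i(u,t)=y_i\ \text{ for all } i<s,\qquad \lambda B(u)=\mu \tag{4}$$

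*holds if and only if $u=u(t,\mu)$ and $\lambda=L(t,\mu)$.*

*Proof.* Both statements include $\lambda=\mu/B(u)$, so assume it. Then $F_s=t+\mu$. Put $b=\nabla\log B(u)$, so that $A_{is}=\lambda\,\partial_iB=\mu b_i$. By (2), the equation $F_i=y_i$ is equivalent to $v_i(1-\mu b_i)=g_i$, that is,

$$1-g_i/v_i-\mu b_i=0. \tag{5}$$

These are the equations $\nabla\Phi_{t,\mu}(v)=0$. ∎

The polynomial $B$ is affine in $u_i$ with nonnegative coefficients. Together with (4) and (5), this gives

$$0\le b_i\le 1/u_i\le 1/v_i,\qquad g_i\le v_i\le u_i\le y_i. \tag{6}$$

The remaining stationarity equation $F_s=y_s$ says that $\mu=y_s-t$. For $0<t<y_s$ we thus set

$$w^{(s)}(t)=\big(u(t,y_s-t),\,t\big),\qquad \Lambda_s(t)=L(t,y_s-t).$$

By Lemma 4, the positive solutions of $F(w)=y$ whose last entry is strictly smallest are exactly the points $w^{(s)}(t)$ with $\Lambda_s(t)=\lambda$. The curve itself does not depend on $\lambda$.

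This leaves one scalar equation, which could in principle have many roots. The next three lemmas control it, and their proofs are in Appendix A. Evaluate the Hessian at $w=(u(t,\mu),t)$ with $\lambda=L(t,\mu)$, and partition it as

$$A=\begin{pmatrix}A_0&a\\ a^\top&1\end{pmatrix},\qquad a=\lambda\nabla B(u).$$

**Lemma 5 (Structure of the Hessian).** *The block $A_0$ is positive definite, and $\rho=A_0^{-1}a$ has nonnegative entries.*

Hence the sign of the Schur complement $\sigma=1-a^\top\rho$ decides whether $A$ is positive definite, singular, or indefinite.

**Lemma 6 (Monotonicity in the shrinkage).** *We have $L(t,\mu)\to0$ as $\mu\to0$, and*

$$1\le\frac{\partial\log L}{\partial\log\mu}\le1+\mu\sum_{i<s}\frac1{g_i}.$$

We can therefore solve $\lambda=L(t,\mu)$ for $\mu=m(t,\lambda)$. The function $m$ is smooth on an open set, and $\partial_\lambda m>0$.

**Lemma 7 (Convexity in the smallest entry).** *We have $1+\partial_tm=\sigma$ and $\partial_t^2m\ge0$.*

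**Corollary 1 (Unimodality).** *There is $t_s^\circ\in[0,y_s)$ such that $\Lambda_s'>0$ on $(0,t_s^\circ)$ and $\Lambda_s'<0$ on $(t_s^\circ,y_s)$. With $\lambda=\Lambda_s(t)$, the Hessian at $w^{(s)}(t)$ is indefinite for $t<t_s^\circ$ and positive definite for $t>t_s^\circ$.*

*Proof.* Differentiating $t+m(t,\Lambda_s(t))=y_s$ gives $\sigma=-\Lambda_s'\,\partial_\lambda m$. So the second claim follows from the first.

Suppose that $\Lambda_s'(t_0)=0$, and let $\lambda_0=\Lambda_s(t_0)$. Near $t_0$, the function $t+m(t,\lambda_0)$ is convex. At $t_0$ it has value $y_s$ and derivative $\sigma=0$. Thus $m(t,\lambda_0)\ge y_s-t$ near $t_0$, and Lemma 6 gives $\lambda_0\ge\Lambda_s(t)$. Every critical point of $\Lambda_s$ is therefore a local maximum.

The function $\Lambda_s$ is analytic and positive. It tends to $0$ as $t\to y_s$, because $B\ge t^N$. It is therefore not constant, and its local maxima are strict. Two of them would enclose a local minimum, so there is at most one critical point. Call it $t_s^\circ$, and put $t_s^\circ=0$ if there is none. ∎

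**Theorem 2 (Landscape).** *If $|z_1|,\dots,|z_M|$ are distinct, then for every $I\subseteq[M]$ at most one local minimizer of $f_z$ has support $I$.*

*Proof.* For $i\in I$, stationarity reads $|w_i|+\lambda\,\partial_iR(|w|)=\operatorname{sign}(w_i)z_i$. So $w_i$ and $z_i$ have the same sign. If $|I|\le N$, the partial derivative vanishes and $w_i=z_i$.

Otherwise, restrict to $I$, remove signs, sort the input, and let $s=|I|$. By Lemmas 3 and 4 and Corollary 1, the minimizer is $w^{(s)}(t)$ with $t\ge t_s^\circ$ and $\Lambda_s(t)=\lambda$. There is at most one such $t$. ∎

Distinct magnitudes are needed here. For $N=1$, $\lambda=1$ and $z=(1,1)$, every nonnegative $w$ with $w_1+w_2=1$ is a minimizer.

By Lemma 1, a global minimizer is supported on a prefix of the sorted coordinates. For each prefix, we locate the decreasing root of $\Lambda_s(t)=\lambda$ by bisection. A point lies to the right of that root exactly when $\Lambda_s$ is both decreasing and smaller than $\lambda$ there.

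The algorithm evaluates the curve only approximately. At a given $t$, it solves (3) with $\mu=y_s-t$ to obtain a rational $\hat u$ with $u-\zeta\mathbf 1\le\hat u\le u$. It then sets

$$\hat w^{(s)}(t)=(\hat u,t,0,\dots,0),\qquad \hat\Lambda_s(t)=\frac{y_s-t}{B(\hat u)}.$$

> **Algorithm 1: Proximal mapping of $r_{N:M}$**
>
> **Input:** $N$, $z\in\mathbb Q^M$, $\lambda>0$, $\varepsilon\in(0,1)$.
>
> 1. If $z=0$, return $0$. Sort $|z|/\|z\|_\infty$ into $x_1\ge\dots\ge x_M$, and replace $\lambda$ by $\lambda\|z\|_\infty^{N-1}$.
> 2. Set $\delta=\frac{\varepsilon}{8M^2}$, $K=\frac{2M}{\delta}$, $J=\lceil\frac{8MK}{\varepsilon}\rceil$, $\kappa=\frac{\varepsilon\delta}{16MJK}$ and $\zeta=\frac{\kappa\delta}{2M}$.
> 3. Set $y_i=(1-M\delta)x_i+(M+1-i)\delta$. Record the candidate $(y_1,\dots,y_N,0,\dots,0)$.
> 4. For $s=N+1,\dots,M$, with $t_j=jy_s/J$:
>    - Set $\ell=1$ and $h=J$.
>    - While $h-\ell>1$, let $j=\lfloor(\ell+h)/2\rfloor$. If $(1+\kappa)\hat\Lambda_s(t_j)<\min\{\lambda,\hat\Lambda_s(t_{j-1})\}$, set $h=j$. Otherwise set $\ell=j$.
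>    - Record the candidate $\hat w^{(s)}(t_\ell)$.
> 5. Take the candidate with the least value of $f_y$. Restore the order, signs and scale of $z$, and return it.

Appendix B bounds the effect of the perturbation, the grid and the inexact evaluations. This completes the correctness proof of Theorem 1.

**Time complexity of Algorithm 1.** The algorithm solves $O((M-N)\log J)=O((M-N)\log(M/\varepsilon))$ instances of (3). In each of them $g_i\ge\delta$ and $y_i\le 1$, so by (6) the minimizer lies in $[\delta,1]^{s-1}$.

On this box, $\Phi_{t,\mu}$ is $\delta$-strongly convex and its partial derivatives are bounded by $1/\delta$. The recursion $e_k(u_1,\dots,u_i)=e_k(u_1,\dots,u_{i-1})+u_ie_{k-1}(u_1,\dots,u_{i-1})$ evaluates $B$ and $\nabla B$ in polynomial time.

The ellipsoid method (Grötschel et al., 1988) thus finds, in polynomial time, a point of the box whose value is within $\delta\zeta^2/8$ of the minimum. That point is within $\zeta/2$ of the minimizer. Adding $t-\zeta/2$ to each entry gives $\hat u$. All comparisons in the algorithm are between rationals of polynomial length.

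**Remark 1 (Rank penalties).** The function $X\mapsto e_{N+1}(\operatorname{sv}(X))$ of the singular values vanishes exactly on matrices of rank at most $N$. Since $\|X-Z\|_F\ge\|\operatorname{sv}(X)-\operatorname{sv}(Z)\|_2$, its proximal mapping reduces to a singular value decomposition and one call to Algorithm 1.

## 4. Gradient Descent for 2:M Sparsity

For $N=2$, the Hessian $A(w)$ is affine in $w$, so $\mathcal C=\{w\in\mathbb R^M:A(w)\succeq0\}$ is convex. Consider the iteration

$$w^0=0,\qquad w^{j+1}=\max\big\{0,\ w^j-\eta\,(F(w^j)-y)\big\}. \tag{7}$$

The conjecture of Kübler et al. (2025) concerns $M=4$ and $\eta=1/4$. It states that if the minimizer $w^*$ of $f_y$ over $\mathcal C\cap\mathbb R^4_{\ge0}$ is positive, then (7) stays in $\mathcal C$ and converges to $w^*$.

A positive limit of (7) is stationary, so the statement can hold only when $F(w^*)=y$. This is not automatic: for $\lambda=1$ and $y=2\cdot\mathbf 1$, the constrained minimizer is $\frac12\mathbf 1$, where the gradient is $-\frac34\mathbf 1$. Their solver needs only the stationary case, and in that case the conjecture is true.

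**Theorem 3 (Convergence from zero).** *Let $N=2$, $M\ge3$ and $0<\eta\le1/M$. Suppose that $w^*\in\mathcal C$ has positive entries and $F(w^*)=y$, as holds for any positive local minimizer of $f_y$. Then the projection in (7) is never active, $A(w^j)\succ0$ for all $j$, and $w^j\to w^*$.*

The proof is in Appendix C. The weights themselves need not move monotonically. We show that if $y_M$ is the smallest input, then the gaps $w_i-w_M$ and the signed sum $w_1+\dots+w_{M-1}-w_M$ never decrease.

Taking $M=3$ and $M=4$ covers both nontrivial subproblems of the 2:4 solver at step size $1/4$.

## 5. Related Work

The closest work is Kübler et al. (2025). They introduced $r_{N:M}$, gave the reduction to sorted nonnegative inputs, and noted that $N=1$ has a closed form. For 2:4 they gave a globally correct algorithm and showed that the dense local minimizers form a convex set. Theorems 1 and 2 remove the restriction on the pattern, and Theorem 3 justifies their faster solver. Liu et al. (2025) use the 2:4 regularizer to learn masks end to end.

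For $N\ge3$, the only earlier global methods that we know are general-purpose ones such as that of Renegar (1992), whose time bounds are exponential in $M$.

Searching over prefixes of a sorted input is an established technique for symmetric sparsity problems (Beck and Hallak, 2016). Latorre et al. (2020) combine it with second-order conditions on the support to compute the proximal mapping of the 1-path-norm of shallow networks. Lemmas 1 and 3 are of this kind. Their regularizer is bilinear, so each support yields a linear system. Here each support yields a system of degree $N$, which Lemmas 4–7 solve.

We use several classical tools. Lemma 2 is the hyperbolicity of elementary symmetric polynomials (Gårding, 1959). The negative correlation in the proof of Lemma 5 is a known property of exchangeable measures with external fields (Pemantle, 2000). The proof of Theorem 3 uses the comparison method for monotone dynamical systems (Smith, 1995).

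## 6. Future Work: Simpler Solvers

Our guarantees are theoretical, and we have not benchmarked Algorithm 1. The cone in the proof of Theorem 3 is specific to $N=2$, and we do not know whether gradient descent from zero succeeds for larger $N$. It would also be useful to allow a different weight on each coordinate of the quadratic term, as adaptive optimizers do. This breaks the symmetry behind Lemma 4.

## Appendix A. Proofs of Lemmas 5–7

We write

$$D=\operatorname{Diag}(g_i/v_i^2),\qquad G=-\nabla^2\log B(u)\succeq0,$$

so that $\nabla^2\Phi_{t,\mu}=D+\mu G$. For a positive definite matrix $P$, let $\|x\|_P^2=x^\top Px$.

### A.1 Proof of Lemma 5

Expanding around $t\mathbf 1$ gives

$$R(t\mathbf 1+x)=\sum_jc_je_j(x),\qquad c_j=\binom{s-j}{N+1-j}t^{N+1-j}\quad(0\le j\le N+1),$$

with $c_j=0$ for $j>N+1$. We evaluate at $x=(v,0)$.

Write $v^T=\prod_{i\in T}v_i$. Draw a random set $T\subseteq[s-1]$ with probability $c_{|T|+2}v^T/Z$, where $Z>0$ is the normalizing constant. Let $\chi_i$ be the indicator of $i\notin T$. For distinct $i,l<s$, differentiating the expansion gives

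$$\partial_i\partial_lR=Z\,\mathbb E[\chi_i\chi_l],\qquad \partial_i\partial_sR=Z\,\mathbb E[\chi_i].$$

Since $\chi_i^2=\chi_i$, we obtain

$$A_0=P+\frac{aa^\top}{\lambda Z},\qquad P=\operatorname{Diag}(1-a_i)+\lambda Z\operatorname{Cov}(\chi).$$

By (5), $1-a_i=g_i/v_i>0$. So $P\succ0$ and $A_0\succ0$.

We next show that $P$ has nonpositive off-diagonal entries. The ratio $c_{j+1}/c_j$ equals $\frac{N+1-j}{(s-j)t}$ for $j\le N$, and it is $0$ for $j=N+1$. These ratios are nonincreasing because $N+1\le s$.

Replacing $(c_j)$ by $(c_j+v_pc_{j+1})$ preserves this property, since each new ratio is a weighted average of two consecutive old ones. Do so once for each $p\in[s-1]\setminus\{i,l\}$. The resulting sequence

$$\gamma_j=\sum_{T\subseteq[s-1]\setminus\{i,l\}}c_{|T|+j}\,v^T$$

satisfies $\gamma_2\gamma_4\le\gamma_3^2$. The four possible values of $T\cap\{i,l\}$ have weights $\gamma_2$, $v_i\gamma_3$, $v_l\gamma_3$ and $v_iv_l\gamma_4$. Hence

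$$Z^2\operatorname{Cov}(\chi_i,\chi_l)=v_iv_l(\gamma_2\gamma_4-\gamma_3^2)\le0.$$

For small $\tau>0$, the matrix $I-\tau P$ is entrywise nonnegative and has norm below one. So $P^{-1}=\tau\sum_{j\ge0}(I-\tau P)^j$ is entrywise nonnegative. The Sherman–Morrison formula now gives

$$\rho=\frac{P^{-1}a}{1+a^\top P^{-1}a/(\lambda Z)}\ge0. \qquad ∎$$

### A.2 Proof of Lemma 6

Since $B\ge t^N$, we have $0<L\le\mu/t^N$, which proves the limit. Differentiate (4) in $\mu$, with $\lambda=L(t,\mu)$:

$$A_0\,\partial_\mu u+(\partial_\mu L)\nabla_uR=0,\qquad (\partial_\mu L)B+a^\top\partial_\mu u=1.$$

Eliminating $\partial_\mu u$ gives $(\partial_\mu L)(B-\rho^\top\nabla_uR)=1$. So $\partial_\mu L$ never vanishes. It is positive, because $L$ is positive and tends to $0$ with $\mu$. Thus $B-\rho^\top\nabla_uR>0$, and $\rho\ge0$ yields

$$\frac{\partial\log L}{\partial\log\mu}=\frac{B}{B-\rho^\top\nabla_uR}\ge1.$$

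For the upper bound, differentiate (5) in $\mu$, using $\partial_\mu g_i=-1$. This gives $(D+\mu G)\partial_\mu v=-p$, where $p_i=1/v_i-b_i$.

By (6), both $b_i$ and $p_i$ lie in $[0,1/v_i]$. So $\|b\|_{D^{-1}}^2$ and $\|p\|_{D^{-1}}^2$ are at most $\sum_i1/g_i$. By the Cauchy–Schwarz inequality and $(D+\mu G)^{-1}\preceq D^{-1}$,

$$\frac{\partial\log L}{\partial\log\mu}=1-\mu\, b^\top\partial_\mu v=1+\mu\, b^\top(D+\mu G)^{-1}p\le1+\mu\sum_i\frac1{g_i}. \qquad ∎$$

### A.3 Proof of Lemma 7

Hold $\lambda$ fixed. Let $w(t)=(u(t,m(t,\lambda)),t)$ and $Y(t)=t+m(t,\lambda)$. By (4),

$$F(w(t))=(y_1,\dots,y_{s-1},Y(t)).$$

One differentiation shows that $d:=w'(t)=(-\rho,1)$, that $Ad=(0,\dots,0,\sigma)$, and that $Y'=\sigma$.

Differentiate again and take the inner product with $d$. The last entry of $d'$ is zero, so $d^\top Ad'=0$. Therefore

$$\partial_t^2m=Y''=\lambda\,\nabla^3R(w)[d,d,d].$$

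It remains to show that this is nonnegative. As $\rho\ge0$, there are $\alpha_j,\beta_j\ge0$ with

$$R(u-\tau\rho,t)=\sum_j\alpha_j(-\tau)^j,\qquad B(u-\tau\rho)=\sum_j\beta_j(-\tau)^j .$$

Here $\alpha_0,\beta_0>0$. For real $x$, we have $R(u-\tau\rho,t+\tau x)=\alpha_0+q_1\tau+q_2\tau^2+q_3\tau^3+\cdots$, where

$$q_1=x\beta_0-\alpha_1,\qquad q_2=\alpha_2-x\beta_1,\qquad q_3=x\beta_2-\alpha_3 .$$

By Lemma 2, $q_j=\alpha_0e_j(r)$ for a real vector $r$ depending on $x$. This has two consequences.

- **(a)** If $q_1=0$, then $q_2=-\alpha_0\|r\|_2^2/2\le0$. If also $q_2=0$, then $r=0$ and $q_3=0$.
- **(b)** If $q_2=0$, then $q_1q_3\le0$, by Newton's inequality.

From $A_0\rho=a\ne0$ we get $\lambda\beta_1=a^\top\rho>0$ and $2\lambda\alpha_2=\rho^\top(A_0-I)\rho\le a^\top\rho$. Hence $x_0=\alpha_2/\beta_1$ lies in $[0,1/2]$.

Applying (a) at $x=\alpha_1/\beta_0$ shows that $x_0\le\alpha_1/\beta_0$. So at $x=x_0$ we have $q_2=0$ and $q_1\le0$. Then $q_3\ge0$ there, by (a) if $q_1=0$ and by (b) if $q_1<0$.

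Thus $\alpha_3\le x_0\beta_2\le\beta_2$. Taking $x=1$ gives $\nabla^3R(w)[d,d,d]=6(\beta_2-\alpha_3)\ge0$. ∎

## Appendix B. Proof of Theorem 1

The running time was bounded in Section 3, so we prove the accuracy guarantee. Step 1 divides the objective by $\|z\|_\infty^2$. We must therefore show that the selected candidate is $\varepsilon$-optimal for $f_x$.

### B.1 Perturbation and rounding

The vector $y$ lies in $[\delta,1]^M$. Its consecutive gaps are at least $\delta$, and $\|y-x\|_\infty\le M\delta$. Hence $|f_y-f_x|\le M^2\delta=\varepsilon/8$ on $[0,1]^M$. This cube contains all candidates and the minimizers of both functions. It suffices to exhibit a candidate that is $\varepsilon/2$-optimal for $f_y$.

Let $w^*$ minimize $f_y$, and let $s$ be its support size. If $s\le N$, the candidate of Step 3 is optimal. Otherwise Lemmas 1, 3 and 4 and Corollary 1 give

$$w^*=w^{(s)}(t^*),\qquad \Lambda_s(t^*)=\lambda,\qquad t^*\ge t_s^\circ .$$

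We fix this $s$, drop it from $w^{(s)}$, $\Lambda_s$ and $t_s^\circ$, and pad vectors with zeros as needed.

Since $u_i\ge\delta$, we have $(1-M\zeta/\delta)B(u)\le B(\hat u)\le B(u)$. Thus

$$\Lambda\le\hat\Lambda\le(1+\kappa)\Lambda. \tag{8}$$

Also $0\le\hat w(t)\le w(t)$, so rounding does not raise the regularizer. It raises the quadratic term by at most $M\zeta\le\varepsilon/4$. It remains to prove that the final value of $\ell$ satisfies

$$f_y(w(t_\ell))\le f_y(w^*)+\varepsilon/4. \tag{9}$$

### B.2 The bisection

Suppose that the test in Step 4 succeeds at $j$. By (8), $\Lambda(t_j)<\Lambda(t_{j-1})$, so $t_j>t^\circ$. Also $\Lambda(t_j)<\lambda$, so $t_j>t^*$. Since $t_J=y_s>t^*$, the loop ends with $t^*<t_{\ell+1}$. There are two cases.

**Case 1: $t^*\ge t_{\ell-1}$.** Then $|t_\ell-t^*|\le1/J$. Along the curve, $g$ is constant and $\mu'=-1$. Differentiating (5) gives

$$(D+\mu G)u'=D\mathbf 1-b .$$

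By (6), $\delta\le D_{ii}\le1/\delta$ and $\|b\|_{D^{-1}}\le\sqrt{M/\delta}$. Taking the inner product with $u'$ yields

$$\|u'\|_D\le\|\mathbf 1\|_D+\|b\|_{D^{-1}}\le2\sqrt{M/\delta}.$$

Consequently $\|w'\|_\infty\le K$ and $|(\log B)'|=|b^\top u'|\le K$.

At $t^*$ we have $\lambda B=y_s-t^*\le1$. So between $t^*$ and $t_\ell$ we have $\lambda B\le e^{K/J}\le2$. For $i<s$ we also have $0\le\partial_iR=B-v_i\partial_iB\le B$. Each of the first $s$ partial derivatives of $f_y$ therefore has absolute value at most $2$ on this arc. The objective changes by at most $2MK/J\le\varepsilon/4$, which proves (9).

**Case 2: $t^*<t_{\ell-1}$.** Then $\ell\ge2$, so the test was run at $\ell$ and failed. Put $\lambda_1=\Lambda(t_\ell)$ and $\lambda_2=\Lambda(t_{\ell-1})$. By Corollary 1, $\lambda_1<\lambda_2<\lambda$. The failure and (8) give $\lambda_2\le(1+\kappa)^2\lambda_1$. We deduce from this that $\lambda_1$ is close to $\lambda$.

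For $t\in[t^*,t_\ell]$ we have $\Lambda(t)\ge\lambda_1$. So $m(t,\lambda_1)$ is defined and is at most $y_s-t$. For $\mu\le y_s-t$ all $g_i$ are at least $\delta$, so the derivative in Lemma 6 lies in $[1,K]$. Integrating it gives

$$\frac{\lambda_1}{\Lambda(t)}\le\frac{m(t,\lambda_1)}{y_s-t}\le\Big(\frac{\lambda_1}{\Lambda(t)}\Big)^{1/K}. \tag{10}$$

The function $\psi(t)=y_s-t-m(t,\lambda_1)$ is concave by Lemma 7, and $\psi(t_\ell)=0$. The left inequality in (10) gives $\psi(t_{\ell-1})\le1-\lambda_1/\lambda_2\le2\kappa$. Concavity and the right inequality give

$$\psi(t_{\ell-1})\ge\frac{t_\ell-t_{\ell-1}}{t_\ell-t^*}\,\psi(t^*)\ge\frac{\delta}{J}\Big(1-(\lambda_1/\lambda)^{1/K}\Big).$$

By Bernoulli's inequality, $\lambda_1/\lambda\ge1-2\kappa JK/\delta=1-\varepsilon/(8M)$. Hence $\lambda/\lambda_1-1\le\varepsilon/(4M)$.

The curve satisfies $w+\Lambda\nabla R=y$, so $Aw'=-\Lambda'\nabla R$, where $A$ is taken with parameter $\Lambda(t)$. On $(t^*,t_\ell)$ we have $A\succ0$ and $\Lambda'<0$. Therefore

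$$\frac{d}{dt}R(w(t))=-\Lambda'\,\nabla R^\top A^{-1}\nabla R\ge0,\qquad \frac{d}{dt}f_y(w(t))=(\lambda-\Lambda)\frac{d}{dt}R(w(t)).$$

Integrating gives $f_y(w(t_\ell))-f_y(w^*)\le(\lambda-\lambda_1)R(w(t_\ell))$. By Euler's identity at $w=w(t_\ell)$,

$$\lambda_1R(w)=\frac1{N+1}\sum_{i\le s}w_i(y_i-w_i)\le M .$$

The difference is thus at most $(\lambda/\lambda_1-1)M\le\varepsilon/4$, which proves (9). ∎

## Appendix C. Proof of Theorem 3

Multiplying $w$ and $y$ by $\lambda$ reduces the claim to $\lambda=1$. Note that $y=F(w^*)>0$. Relabel so that $y_M=\min_iy_i$. Write $w=(u,t)$, $S=\sum_iw_i$ and $U=S-t$. Then $A_{il}=S-w_i-w_l$ for $i\ne l$.

### C.1 An order preserved by the iteration

**Lemma 8.** *The equation $F(w)=y$ has only one solution in $\mathcal C$.*

*Proof.* Suppose that $w$ and $w+h$ are solutions in $\mathcal C$. Then $\int_0^1h^\top A(w+\tau h)h\,d\tau=0$. The matrices are positive semidefinite, so $A(w+\tau h)h=0$ for all $\tau\in[0,1]$. Differentiating in $\tau$ gives $\nabla e_3(h)=0$, that is,

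$$e_2(h)=h_i(\mathbf 1^\top h-h_i)\quad\text{for every } i.$$

Summing over $i$ gives $(M-2)e_2(h)=0$. So every nonzero entry of $h$ equals $\mathbf 1^\top h$, and there is at most one such entry. Then $0=h^\top Ah=\|h\|_2^2$. ∎

It follows that $w_i^*\ge w_M^*$ for all $i$. If $y_i>y_M$, this comes from (2). If $y_i=y_M$, it comes from symmetry and Lemma 8.

We use the linear coordinates

$$v_i(w)=w_i-w_M\quad(i<M),\qquad \theta(w)=\sum_{i<M}w_i-w_M .$$

They determine $w$, because $\theta=(M-2)t+\sum_iv_i$. Write $w\sqsubseteq w'$ if $v(w)\le v(w')$ and $\theta(w)\le\theta(w')$. The set

$$\mathcal K=\{w\in\mathcal C: v\ge0,\ t\ge0\}$$

is convex and contains $0$ and $w^*$.

**Lemma 9.** *Let $w\in\mathcal K$, $0\le\tau\le1/M$ and $h\sqsupseteq0$. Then $h'=(I-\tau A(w))h\sqsupseteq0$. If also $A(w)\succ0$ and $\theta(h)>0$, then $\theta(h')>0$.*

*Proof.* In the coordinates $(v,\theta)$, the map $F$ is

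$$v_i(F)=v_i(1-\theta+v_i),\qquad \theta(F)=\theta+(M-4)e_2(u)+(M-2)tU.$$

Raising $\theta$ moves $w$ in the direction $\mathbf 1/(M-2)$. Raising $v_i$ moves it along the $i$-th unit vector minus $\mathbf 1/(M-2)$. The off-diagonal entries of the Jacobian that can be nonzero are thus

$$\frac{\partial v_i(F)}{\partial\theta}=-v_i,\qquad \frac{\partial\theta(F)}{\partial v_i}=-(M-4)u_i-S. \tag{11}$$

As $M\ge3$, both are nonpositive whenever $v\ge0$ and $t\ge0$. The diagonal entries are

$$\frac{\partial v_i(F)}{\partial v_i}=1-A_{iM}+v_i,\qquad \frac{\partial\theta(F)}{\partial\theta}=1+(M-3)U+(M-1)t.$$

The first is at most $2$, because $A_{iM}\ge0$ and $v_i\le A_{lM}\le1$ for any $l\notin\{i,M\}$. The second equals $1+(M-1)\bar A$, where $\bar A$ is the average of $A_{il}$ over $i<l<M$. It is at most $M$, and it is less than $M$ when $A\succ0$.

So in these coordinates $I-\tau A(w)$ is a nonnegative matrix. Its last diagonal entry is positive when $A\succ0$. ∎

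### C.2 The Hessian cannot become singular

**Lemma 10.** *Suppose that $w\in\mathcal K$, $w\sqsubseteq w^*$, $F(w)\sqsubseteq y$ and $\theta(F(w))<\theta(y)$. Then $A(w)\succ0$.*

*Proof.* We use the affine coordinates $x_i=w_i-(S-1)/2$, and put

$$Q=2-\sum_ix_i=1+\tfrac12(M-2)(S-1).$$

Then $2x_M=1-\theta$, $x_i-x_M=v_i$ and $x_i+x_M=1-A_{iM}$. Hence $x_i\ge|x_M|$ for $i<M$ on $\mathcal K$. By (2), $v_i(F)=x_i^2-x_M^2$. Expanding $\theta(F)$ in these coordinates gives the identity

$$2\theta(F)=M-3+Q^2-(M-2)^2x_M^2-(M-4)\sum_{i<M}v_i(F). \tag{12}$$

For $h\in\mathbb R^M$, let $k=h-\frac12(\mathbf 1^\top h)\mathbf 1$. This change of variables is invertible. Comparing entries shows that

$$h^\top Ah=\sum_lw_l(\mathbf 1^\top h-h_l)^2+\sum_i(1-S+w_i)h_i^2=2\sum_ix_ik_i^2+\frac{2Q\,(\mathbf 1^\top k)^2}{(M-2)^2}. \tag{13}$$

Suppose that $A(w)$ is singular. The first expression in (13) forces $S\ge1$, so $Q\ge1$. The second then forces $x_M\le0$, that is, $\theta\ge1$.

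Let $\hat g_i=v_i(F(w))\ge0$. For $\xi\le x_M$, let $w[\xi]$ be the point whose $x$-coordinates are $\sqrt{\hat g_i+\xi^2}$ for $i<M$, and $\xi$ for $i=M$. Then $w[x_M]=w$, and $v_i(F(w[\xi]))=\hat g_i$ for every $\xi$. The value of $Q$ at $w[\xi]$ is the concave function

$$Q[\xi]=2-\xi-\sum_{i<M}\sqrt{\hat g_i+\xi^2}.$$

We claim that $q=(M-2)^2x_M/Q$ lies in $[-1,0]$, and that

$$Q[\xi]\le Q+q(\xi-x_M)\qquad\text{for }\xi\le x_M. \tag{14}$$

- Suppose that $x_M<0$. Then all $x_i$ are nonzero. A null vector of (13) satisfies $x_ik_i=-Q\,\mathbf 1^\top k/(M-2)^2$ for every $i$. So $\mathbf 1^\top k\ne0$ and $\sum_{i\le M}1/x_i=-(M-2)^2/Q$. The derivative of $Q[\cdot]$ at $x_M$ is then $-1-\sum_{i<M}x_M/x_i=q$. This shows $-1\le q\le0$, and concavity gives (14).
- Suppose that $x_M=0$. Singularity of (13) requires $x_i=0$, and hence $\hat g_i=0$, for some $i<M$. For $\xi\le0$, this term of $Q[\xi]$ cancels $-\xi$. So $Q[\xi]\le Q[0]$, which is (14) with $q=0$.

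Let $x^*$ and $Q^*$ be the values at $w^*$. Take $\xi=x_M^*$, which is at most $x_M$ because $\theta(w^*)\ge\theta(w)$. Put $\tilde w=w[\xi]$.

Since $\hat g_i\le v_i(y)$ and $x_i^*=\sqrt{v_i(y)+\xi^2}$, we have

$$\theta(\tilde w)=\theta(w^*),\qquad 0\le v(\tilde w)\le v(w^*),\qquad Q[\xi]\ge Q^*.$$

Moreover $Q^*\ge1$, because $\mathbf 1^\top w^*\ge\theta(w^*)\ge1$. On the segment from $\tilde w$ to $w^*$ we have $v\ge0$ and $t\ge w_M^*$. So (11) gives $\theta(F(\tilde w))\ge\theta(y)$.

On the other hand, $Q[\xi]\ge0$ allows us to square (14). By the choice of $q$,

$$Q[\xi]^2-(M-2)^2\xi^2\le Q^2-(M-2)^2x_M^2+\big(q^2-(M-2)^2\big)(\xi-x_M)^2 .$$

The last term is nonpositive. So (12) gives $\theta(F(\tilde w))\le\theta(F(w))<\theta(y)$, a contradiction. ∎

### C.3 The induction

Let $r^j=y-F(w^j)$. We show that for all $j$,

$$w^j\in\mathcal K,\qquad A(w^j)\succ0,\qquad w^j\sqsubseteq w^*,\qquad r^j\sqsupseteq0,\qquad\theta(r^j)>0. \tag{15}$$

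This holds for $j=0$, where $A=I$ and $r^0=y$. Assume it for $j$. Write $w^j=(u,t)$ and $v=v(w^j)$, and let $w(\tau)=w^j+\tau r^j$ for $0\le\tau\le\eta$.

*The projection is inactive.* We have $v(w(\tau))\ge v\ge0$. By convexity of $t\mapsto e_2(v+t\mathbf 1)$,

$$e_2(u)\le e_2(v)+t(M-2)U.$$

Here $(M-2)U=\sum_{i<M}A_{iM}\le M-1$. Also $e_2(v)\le e_2(w_1^*,\dots,w_{M-1}^*)\le y_M$. Hence

$$w_M(\tau)=(1-\tau)t+\tau\big(y_M-e_2(u)\big)\ge(1-\tau M)t\ge0 .$$

So $w(\tau)\ge0$ and $w^{j+1}=w(\eta)$.

*The iterate stays below $w^*$.* Since $F$ is quadratic, Lemma 9 gives

$$w^*-w(\tau)=\Big(I-\tau A\big(\tfrac12(w^j+w^*)\big)\Big)(w^*-w^j)\sqsupseteq0 .$$

*The Hessian stays positive definite.* Let $\tau_0\in(0,\eta]$ be the largest number such that $A(w(\tau))\succ0$ for all $\tau<\tau_0$. Then $w(\tau_0)\in\mathcal K$, and

$$y-F(w(\tau_0))=\big(I-\tau_0A(w(\tau_0/2))\big)r^j .$$

By Lemma 9, this vector is $\sqsupseteq0$ and has a positive $\theta$-coordinate. Lemma 10 gives $A(w(\tau_0))\succ0$. So $\tau_0=\eta$, and (15) holds for $j+1$.

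By (15), the coordinates $v(w^j)$ and $\theta(w^j)$ are nondecreasing and bounded. The iterates therefore converge to a solution of $F(w)=y$ in the closed set $\mathcal C$. By Lemma 8, the limit is $w^*$. ∎
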